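# Cardinality constrained quadratic optimization is polynomial for logarithmic-size blocks minus a positive semidefinite matrix of fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Li reduced cardinality constrained quadratic optimization in $n$ variables to $O(n^{2k})$ convex subproblems when the $n-k$ largest eigenvalues of the positive definite coefficient matrix coincide. We enlarge this class to all positive definite matrices $B-UU^\top$, where $U$ has $k$ columns and $B$ is, up to a permutation, block diagonal with blocks of order at most $\theta$. For fixed $k\ge1$ and $\varepsilon>0$, a deterministic algorithm solves the problem for all cardinalities together in $O(2^{c_0k\theta}n^{k+1+\varepsilon})$ arithmetic operations, where $c_0$ is an absolute constant. It needs neither the blocks nor $U$ as input. The problem is therefore polynomial for $\theta=O(\log n)$, and this range is best possible under the Exponential Time Hypothesis. The previous bound for block structure had an exponent of order $k^2\theta^3$.

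**Keywords:** Cardinality constrained quadratic optimization, subset selection, polynomial partitioning, parametric knapsack, fixed parameter algorithm

## 1 Introduction

The cardinality constrained quadratic optimization problem (CCQO) is

$$
(\mathcal P):\qquad \min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^\top Qx+q^\top x\qquad\text{subject to}\quad |\operatorname{supp}x|\le s,
$$

where $Q$ is positive definite. The data are rational, and after scaling we take them to be integers.

The problem is NP-hard, and few polynomial cases are known. Das and Kempe [5] studied subset selection with a sparse covariance graph. Gao and Li [9] treated matrices whose $n-k$ largest eigenvalues are equal, that is, $Q=\lambda I-UU^\top$ with $U\in\mathbb R^{n\times k}$. They reduced $(\mathcal P)$ to $O(n^{2k})$ convex subproblems. Their case is closely related to least trimmed squares with $k$ parameters, for which exact methods with exponent $k+1$ are known [12, 13]. Matrices of this form are also treated, with indicator variables, in [19].

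The closest earlier result is that of Del Pia, Dey and Weismantel [6]. They considered subset selection for a design matrix made of $h$ given diagonal blocks, each with at most $\theta$ columns, and a few dense columns. With $k$ dense columns, the intercept included, their algorithm solves

$$
O\big(2^k\,h^{\,k^2(\theta^3-\theta+3)}\big)
$$

least squares problems. If the design has full column rank, eliminating the selected dense columns leaves an instance of $(\mathcal P)$ with $Q=B-UU^\top$ and $B$ block diagonal.

We remove the block size from the exponent of $n$. For fixed $k\geq1$ and $\varepsilon>0$, every such instance is solved, for all $s$ together, in

$$
O\big(2^{c_0k\theta}\,n^{k+1+\varepsilon}\big)
$$

operations, without being given the decomposition (Theorem 2.1). For $k=2$ and $\theta=3$, for example, the exponent of [6] falls from $108$ to $3+\varepsilon$. For $k\ge2$ and every fixed $\theta$, the exponent is also below the $2k$ that Gao and Li obtained for $B=\lambda I$. For $\theta=1$ we claim no gain over the methods for least trimmed squares.

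The bound is polynomial for $\theta=O(\log n)$. Under the Exponential Time Hypothesis (ETH), neither this range nor the form $2^{O(k\theta)}$ can be improved (Proposition 2.1). Larger blocks are possible if they come with a nested decomposition of bounded rank (Theorem 2.2). The constants depending on $k$ and $\varepsilon$ are very large, so these are complexity results rather than practical algorithms.

Section 2 recovers a decomposition of $Q$ and reduces $(\mathcal P)$ to a parametric knapsack problem. Section 3 lists the relevant solutions of that problem by combining a proximity argument with polynomial partitioning [1, 10]. Section 4 gives an example, and Section 5 concludes.

We write $[n]=\{1,\dots,n\}$, and $Q_{RC}$ for the submatrix with rows $R$ and columns $C$. The graph of a symmetric matrix has an edge for each nonzero off-diagonal entry. Logarithms have base 2. An *operation* is an arithmetic operation or a comparison. Constants hidden by $O(\cdot)$ may depend on $k$ and $\varepsilon$, whereas $c_0,c_1,c_2,c_3$ are absolute.

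## 2 Solution scheme

### 2.1 Preliminaries

**Definition 2.1.** A positive definite matrix $Q$ has *$(k,\theta)$-degree freedom* if $Q=B-UU^\top$, where $U\in\mathbb R^{n\times k}$ and $[n]$ has a partition into *blocks* of size at most $\theta$ such that $B_{ij}=0$ whenever $i$ and $j$ lie in different blocks.

The matrices of $k$-degree freedom in [9] have $(k,1)$-degree freedom. We first determine how large $\theta$ can be in a polynomial case. ETH [11] states that, for some $\rho>0$, 3-SAT on $N$ variables cannot be decided in time $2^{\rho N}\operatorname{poly}(N)$. As in the hardness proof of [9], we force binary values with the term $\|x-\mathbf 1\|^2$.

**Proposition 2.1.** *Assume ETH.*

*(i) There is $c_1>0$ such that, for every fixed $k\ge1$, problem $(\mathcal P)$ with $(k,\theta)$-degree freedom cannot be solved in time $2^{c_1k\theta}$ times a polynomial in the input length.*

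*(ii) If $\theta(n)/\log n\to\infty$, problem $(\mathcal P)$ with $(1,\theta(n))$-degree freedom has no polynomial-time algorithm.*

*Proof.* Take a 3-CNF formula on $N$ variables, and split the variables into $k$ groups of size at most $\lceil N/k\rceil$. Create one block for each clause. The block holds a pair of coordinates $y,\bar y$ for every variable in the at most three groups that the clause touches. It also holds two pairs $a,\bar a$ and $b,\bar b$.

For the copy of group $g$ in block $j$, put $\tau_{jg}=\sum_i2^iy_i$. Let $\bar\tau_g$ be the mean of $\tau_{jg}$ over the $m_g$ copies of that group. Let $f$ be $\|x-\mathbf 1\|^2$ plus the squares of the following expressions:

- the sum of the two coordinates of a pair, minus 1;
- $\ell_1+\ell_2+\ell_3-1-a-b$ for each clause, where the $\ell_i$ are the coordinates of its literals in its own block;
- $\tau_{jg}-\bar\tau_g$ for each copy.

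We have $\sum_j(\tau_{jg}-\bar\tau_g)^2=\sum_j\tau_{jg}^2-m_g\bar\tau_g^2$. Hence the Hessian has $(k,\theta)$-degree freedom with $\theta=6\lceil N/k\rceil+4$.

For $s=n/2$, every feasible point has $f\ge n/2$. Equality holds exactly when $x$ is binary and all the listed expressions vanish. Such a point exists exactly when the formula is satisfiable. Since $k\theta\le6N+10k$, this proves (i).

For (ii), take $k=1$ and any fixed $\rho>0$. Add new coordinates, each contributing only $x_i^2$, until $n=\lceil2^{\rho N}\rceil$. Then $\theta(n)\ge6N+4$ for large $N$. A polynomial algorithm would thus decide 3-SAT in time $2^{O(\rho N)}$ for every $\rho>0$. □

The minus sign in Definition 2.1 is also needed. The function $\|x-\mathbf 1\|^2+(a^\top x-b)^2$ has constrained minimum $n-s$ exactly when $s$ of the numbers $a_i$ sum to $b$. So the identity *plus* a rank-one matrix is already an NP-hard case.

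### 2.2 Identification of the blocks

The decomposition need not be unique. We compute one that is allowed a single larger block. The use of disjoint bases goes back to identifiability in factor analysis [2]. Algorithms for the diagonal case are studied in [17].

**Lemma 2.1.** *Suppose that $Q$ has $(k,\theta)$-degree freedom. Given $Q$ and $\theta$, one can find in $O(\theta^{3k+1}n^{k+1})$ operations a rational $n\times k$ matrix $H$ and a rational $k\times k$ matrix $G\succ0$ such that*

$$
\hat B=Q+HG^{-1}H^\top
$$

*is block diagonal, with one possibly empty block $E$ of size at most $4k\theta$ and all other blocks of size at most $\theta$.*

*Proof.* It suffices to find $H$ with at most $k$ columns, since we can pad $H$ with zeros and $G$ with an identity matrix. A candidate $(H,G)$ can be checked in $O(n^2)$ operations: let $E$ be the union of the components of the graph of $\hat B$ that have more than $\theta$ vertices.

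If all components of the graph of $Q$ have size at most $\theta$, take $H=0$. Otherwise fix a connected set $X$ of $\theta+1$ vertices.

*The candidates.* Consider every $C\subseteq[n]$ that meets $X$ and has $|C|\le k$. Choose $Z_1,\dots,Z_{7k\theta+1}$ in turn, so that $Z_t$ indexes a basis of the vectors $Q_{iC}$ with $i\notin Z_1\cup\dots\cup Z_{t-1}$. Let $Z$ be their union.

For every triple $R_1,R_2,R_3\subseteq Z$ of a common size at most $k$, put

$$
G_{ab}=-Q_{R_aR_b},\qquad G=G_{12}G_{32}^{-1}G_{31}.
$$

Let row $i$ of $H$ be the majority value among

$$
-Q_{iR_1},\qquad -Q_{iR_2}G_{32}^{-1}G_{31},\qquad -Q_{iR_3}G_{23}^{-1}G_{21}.\tag{1}
$$

Discard the triple if an inverse or a majority does not exist. The empty triple gives $\hat B=Q$. There are $O(\theta n^{k-1})$ sets $C$ and $O(\theta^{3k})$ triples for each, which gives the stated cost. It remains to show that some candidate passes the check.

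*A subspace with three bases.* We may assume that $U$ has full column rank. Write $u_i^\top$ for its rows. Some edge within $X$ joins different blocks, so $u_i\ne0$ for some $i\in X$. Hence one of the sets $C$ indexes a basis of the rows of $U$. Fix this $C$, and let $\mathcal G$ be the set of blocks that do not meet it. For $i$ in these blocks, $Q_{iC}$ is the image of $u_i$ under one invertible linear map.

Let $V_j$ be the span of the $u_i$ in block $j$. Choose $a_j\in V_j$, for $j\in\mathcal G$, to maximize $\sum_{J\subseteq\mathcal G}\operatorname{rk}J$, where $\operatorname{rk}J$ is the rank of $\{a_j:j\in J\}$. Then

$$
j\notin J\ \text{ and }\ a_j\in\operatorname{span}\{a_i:i\in J\}\quad\Longrightarrow\quad V_j\subseteq\operatorname{span}\{a_i:i\in J\}.\tag{2}
$$

Otherwise a small change of $a_j$ would raise one rank and lower none.

Let $F\subseteq\mathcal G$ minimize $3\operatorname{rk}F-|F|$. Comparison with $\mathcal G$ gives $|\mathcal G\setminus F|\le3k$. Comparison with any $F'\subseteq F$ gives

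$$
|F\setminus F'|\ge3(\operatorname{rk}F-\operatorname{rk}F').
$$

By Edmonds' base packing theorem [7], these inequalities imply that $F$ contains three disjoint bases of $V=\operatorname{span}\{a_j:j\in F\}$. Each $j\in F$ lies outside one of them, so (2) gives $V_j\subseteq V$.

Let $E_0$ be the union of the blocks outside $F$. Then $|E_0|\le4k\theta$, and $u_i\in V$ for all $i\notin E_0$. Moreover, there are sets $R_1,R_2,R_3\subseteq[n]\setminus E_0$, each indexing rows of $U$ that form a basis of $V$, such that no block meets two of them.

Choose such a triple with as many elements in $Z$ as possible. Suppose that $i\in R_a\setminus Z$. The set $E_0$ and the blocks meeting the triple contain at most $7k\theta$ indices, so some $Z_t$ avoids them all. Since $i\notin Z$, we have $u_i\in\operatorname{span}\{u_z:z\in Z_t\}\subseteq V$. Some $z\in Z_t$ can therefore replace $i$ in $R_a$, a contradiction. Thus the triple lies in $Z$.

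*The candidate of this triple.* Let $\Pi$ be the orthogonal projection onto $V$. Let $y_i$ be the coordinate vector of $\Pi u_i$ in an orthonormal basis of $V$, and let $Y_a$ be the invertible matrix with rows $y_i^\top$, $i\in R_a$.

If the block of $i$ does not meet $R_a$, then $-Q_{iR_a}=y_i^\top Y_a^\top$. Hence $G_{ab}=Y_aY_b^\top$ for $a\ne b$, and $G=Y_1Y_1^\top$. At least two of the vectors (1) equal $y_i^\top Y_1^\top$. It follows that $HG^{-1}H^\top=U\Pi U^\top$, and so

$$
\hat B=B-U(I-\Pi)U^\top .
$$

This matrix differs from $B$ only on $E_0\times E_0$, so the candidate passes. □

### 2.3 A decomposition of the problem

Let $N_1,\dots,N_m$ be the blocks of $\hat B$ other than $E$. For $S\subseteq[n]$, let $v(S)$ be the minimum of $f$ over the vectors supported in $S$. As $v$ is nonincreasing under inclusion, $(\mathcal P)$ amounts to minimizing $v(S)$ subject to $|S|=s$.

For a subset $T$ of one block, define a polynomial of degree at most 2 in $\beta\in\mathbb R^k$ by

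$$
g_T(\beta)=-\tfrac12\,(q-H\beta)_T^\top(\hat B_{TT})^{-1}(q-H\beta)_T,\qquad g_\emptyset=0.
$$

**Lemma 2.2.** *For every $S\subseteq[n]$,*

$$
v(S)=\min_{\beta\in\mathbb R^k}\Big\{\tfrac12\beta^\top G\beta+g_{S\cap E}(\beta)+\sum_{j=1}^mg_{S\cap N_j}(\beta)\Big\},\tag{3}
$$

*and the function in braces is strictly convex.*

*Proof.* We have

$$
f(x)=\min_\beta\big\{\tfrac12\beta^\top G\beta+\tfrac12x^\top\hat Bx+(q-H\beta)^\top x\big\}.
$$

The Hessian in $(x,\beta)$ is positive definite, because $G$ and its Schur complement $Q$ are. Now minimize first over $x_S$, one block at a time. □

For fixed $\beta$, choosing the sets $S\cap N_j$ is a multiple-choice knapsack problem, as in [6]. We describe it abstractly.

**Definition 2.2.** A *selection system* consists of $m$ blocks, each with a nonempty list of at most $p$ *options*. An option $o$ has a weight $w(o)\in\{0,\dots,\theta\}$ and a cost $g_o$, which is a rational polynomial of degree at most 2 in $\beta\in\mathbb R^k$.

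- A *selection* takes one option from each block. Its weight and cost are the sums over these options.
- A selection is *exposed* if, at some $\beta$, it is strictly cheaper than every other selection of the same weight.
- A *move* $o\to o'$ is an ordered pair of distinct options of one block. Its *shift* is $w(o')-w(o)$ and its *cost* is $g_{o'}-g_o$. If the shift is nonzero, its *slope* is the cost divided by the shift.
- The system is *generic* if no move of shift 0 has identically zero cost, and no two moves in different blocks have identical slopes.

Put $\Lambda(p,\theta)=p\,2^{\log^2(2\theta)}$. Theorem 3.1 below lists all exposed selections of a generic system in $O(\Lambda(p,\theta)^{c_2k}m^{k+1+\varepsilon})$ operations. It yields the main result.

**Theorem 2.1.** *Fix $k\ge1$ and $\varepsilon>0$. There is a deterministic algorithm which, given integer data $Q,q,\theta$ such that $Q$ has $(k,\theta)$-degree freedom, solves $(\mathcal P)$ for all $s=0,\dots,n$ in*

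$$
O\big(2^{c_0k\theta}\,n^{k+1+\varepsilon}\big)
$$

*operations on numbers of polynomial length. In particular, it runs in polynomial time when $\theta=O(\log n)$.*

*Proof.* Apply Lemma 2.1. Let the options of block $j$ be the subsets $T\subseteq N_j$, with weight $|T|$ and cost $g_T$. Thus $p=2^\theta$.

We first break ties. Let $\Delta$ bound the denominators of all the values $v(S)$ and of the constant terms of all move costs and slopes. By (1) and Cramer's rule, we may take $\Delta=(2n\max|Q_{ij}|)^{O(n)}$. Charge $\eta(n+1)^i$ for the use of index $i$, where

$$
\eta=\tfrac12\Delta^{-2}(n+1)^{-n-1},
$$

and add the charges to $v(S)$ and $g_T$. Identity (3) remains valid.

Each of the numbers just mentioned changes by less than $\Delta^{-2}/2$, so unequal numbers keep their order and nonzero numbers stay nonzero. Also, a nontrivial integer combination of distinct powers of $n+1$, with coefficients of absolute value at most $n$, is nonzero. The charges therefore separate equal values $v(S)$, separate equal slopes of different blocks, and make zero move costs nonzero. So the system is generic. Moreover, each $s$ has a unique best set $S^*$ of size $s$, and this set is optimal for the original problem.

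Let $\beta^*$ attain the minimum in (3) for $S^*$. The selection $(S^*\cap N_j)_j$ is exposed at $\beta^*$. Otherwise another selection of the same weight, joined with $S^*\cap E$, would give a different set of size $s$ whose value is no larger.

Now combine each selection listed by Theorem 3.1 with each of the at most $2^{4k\theta}$ subsets of $E$. Every selection comes with its weight and cost polynomial, so (3) is evaluated in $O(1)$ operations. Keep the best set of each size. From its minimizer $\beta$, recover $x$ block by block as $x_T=(\hat B_{TT})^{-1}(H\beta-q)_T$.

Since $\log^2(2\theta)\le3\theta$, the total cost is as stated. Every number arises from the input and $\eta$ through Gaussian elimination, sums of $O(n)$ terms, and real algebraic computations in a bounded number of variables and of bounded degree. All lengths are therefore polynomial [3]. □

Blocks with an internal structure of the same kind need not be searched exhaustively. A family of sets is *laminar* if any two members are disjoint or nested.

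**Theorem 2.2.** *Fix $k\ge1$. Suppose that $Q\succ0$ is given in the form*

$$
Q=B_0-\sum_{A\in\mathcal L}U_AU_A^\top,
$$

*where $B_0$ is an integer diagonal matrix, $\mathcal L$ is a laminar family on $[n]$, and $U_A$ is an integer matrix whose rows outside $A$ vanish. Suppose that, for each $i$, the matrices $U_A$ with $A\ni i$ have at most $k$ columns in total. Let $\theta\ge1$ be such that either $s\le\theta$ or every member of $\mathcal L$ other than $[n]$ has size at most $\theta$.*

*Then $(\mathcal P)$ can be solved in $(n\,2^{\log^2(2\theta)})^{O(1)}$ operations on numbers of polynomial length, where the exponent depends only on $k$. This is polynomial for $\theta=2^{O(\sqrt{\log n})}$.*

*Proof.* Drop the members that have no columns. Then add $[n]$ and the singletons, with no columns, where they are missing. The family now forms a tree of depth at most $k+1$.

Give each $A$ a vector $\beta_A$ with one entry per column of $U_A$. Let $\gamma$ collect the vectors of the proper ancestors of $A$, and put

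$$
b=q-\sum_{A'\supsetneq A}U_{A'}\beta_{A'},\qquad Q^A=B_0-\sum_{A'\subseteq A}U_{A'}U_{A'}^\top\succeq Q.
$$

For $S\subseteq A$, let $g_{A,S}(\gamma)$ be $-\tfrac12b_S^\top(Q^A_{SS})^{-1}b_S$ plus the charges of $S$. The charges are as in the previous proof, with a $\Delta$ of polynomial length that is large enough for all $A$. If $A$ has children $A_1,\dots,A_m$, the computation of Lemma 2.2 gives

$$
g_{A,S}(\gamma)=\min_{\beta_A}\Big\{\tfrac12\|\beta_A\|^2+\sum_jg_{A_j,S\cap A_j}(\gamma,\beta_A)\Big\}.\tag{4}
$$

Call $S$ *exposed in $A$* if, for some $\gamma$, it is the unique cheapest subset of $A$ of its size. In that case, at the minimizer in (4), the selection $(S\cap A_j)_j$ is the unique cheapest one of its weight. Consequently each $S\cap A_j$ is exposed in $A_j$.

Working upwards, we compute for each $A$ a list of sets of size at most $s$ that includes all exposed sets of such sizes. For a singleton, list its subsets. For any other $A$, use the lists of its children as options, apply Theorem 3.1 with $\varepsilon=1$, and discard the sets larger than $s$. This system is generic, has at most $k$ parameters, and has weights at most $\theta$.

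Lists of length at most $p$ produce a list of length $O(\Lambda(p,\theta)^{c_2k}n^{k+2})$. There are at most $k+1$ such stages, which gives the bound. The list at the root contains the optimal support. □

## 3 Enumeration of the exposed selections

Put $d=k+1$. We attach a price $\mu$ to weight, and call $g_o(\beta)-\mu w(o)$ the *priced cost* of the option $o$. It is a polynomial on $\mathbb R^d$.

### 3.1 Systems with few blocks

The following merging argument is modelled on Gusfield's bound for parametric shortest paths; see [15]. It uses the fact that the realizable sign vectors of $N$ polynomials of degree at most 2 in $k$ variables can be listed in $N^{k+1}2^{O(k)}$ operations, with an absolute constant in the exponent [3, Chapter 13].

**Lemma 3.1.** *For any selection system, a list containing all exposed selections can be computed in $\Lambda(p,m\theta)^{c_3k}$ operations.*

*Proof.* List the realizable sign vectors of the costs of all moves of shift 0, and branch on them. In each branch, keep in every block only one cheapest option of each weight. If one block remains, output its options. Otherwise merge the blocks in pairs, an option of a merged block being a pair of options, and repeat.

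Suppose that a selection is exposed at $\beta$. Its restriction to any merged block is, at $\beta$, the unique cheapest option of its weight. The selection is therefore output by the branch that always follows the signs at $\beta$.

There are $\lceil\log m\rceil+1$ rounds. The first uses at most $mp^2$ polynomials, and each later one uses at most $m(m\theta+1)^4$. Multiplying the costs of the rounds gives the bound. □

### 3.2 Proximity to a priced selection

The zero-sum argument in the next proof is standard for knapsack problems [8]. See [6] for a proximity lemma in the present setting and [18] for the multiple-choice version. Put $t_0=\lceil2\theta^2\log m\rceil+7$.

**Lemma 3.2.** *Let $y$ be an exposed selection of a generic system. There are a selection $z$, a positive integer $t\le t_0$, and a nonempty open set $W\subseteq\mathbb R^d$ such that the following hold at every $(\beta,\mu)\in W$.*

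*(i) In each block $j$, the option $z_j$ is the unique minimizer of the priced cost.*

*(ii) If $y_j\ne z_j$, the move $z_j\to y_j$ is strictly cheaper than every other move $z_i\to o$ that has the same shift and satisfies $i\equiv j\pmod t$.*

*Proof.* The points at which $y$ is exposed form an open set. Choose $\beta$ in this set so that moves of shift 0 have nonzero costs and slopes of different blocks have different values.

For all but finitely many $\mu$, each block has a unique minimizer of the priced cost. As $\mu$ runs from $-\infty$ to $\infty$, the weight of the resulting selection goes from the least to the greatest possible value. Only one block changes at a time, so the weight jumps by at most $\theta$. Hence some $\mu$ gives a selection $z$ of unique minimizers with

$$
0\le w(y)-w(z)<\theta .
$$

Let $W$ be a neighbourhood of $(\beta,\mu)$ on which (i) holds and $y$ stays exposed.

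Let $J=\{j:y_j\ne z_j\}$ and $\delta_j=w(y_j)-w(z_j)$. No nonempty subset of $J$ has shifts summing to zero. Indeed, by (i), resetting those blocks to $z$ would lower the cost of $y$ and preserve its weight.

Order the shifts as follows. While both signs remain, take a positive shift if the partial sum is at most 0, and a negative one otherwise. The remaining shifts then lead monotonically to $w(y)-w(z)$. All $|J|+1$ partial sums, including the empty one, lie in $(-\theta,\theta]$, and they are distinct. Thus $|J|<2\theta$.

The product of the positive differences between members of $J$ is at most $m^{2\theta^2}<2^{t_0}$. On the other hand, $\operatorname{lcm}(1,\dots,t_0)\ge2^{t_0}$ because $t_0\ge7$ [14]. So some $t\le t_0$ divides none of these differences.

Now let $j\in J$, and let $z_i\to o$ be a competing move as in (ii). By the choice of $t$, either $i=j$ or $i\notin J$. Using this move in place of $z_j\to y_j$ therefore gives another selection of the same weight as $y$. That selection is strictly more expensive on $W$, which proves (ii). □

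### 3.3 Partition of the parameter space

**Lemma 3.3.** *There is a constant $c$, depending only on $d$, such that for every fixed power of two $D\ge2$ there is an integer $r$ with the following property.*

*Let $\mathcal C$ and $\mathcal M$ be finite families of rational polynomials of degree at most 2 on $\mathbb R^d$. Suppose that the members of $\mathcal C$ are nonzero and that $\mathcal M$ is split into groups of size $r$. Associate with each member of $\mathcal C$ its zero set. Associate with each member of $\mathcal M$ the set where it is strictly smaller than all other members of its group.*

*Then there are at most $cD^d$ connected open sets, called cells, whose union is dense, such that each cell meets at most $c|\mathcal C|/D$ sets of the first kind and at most $c|\mathcal M|/D$ sets of the second kind. The cells and these incidences can be computed in $O(1+|\mathcal C|+|\mathcal M|)$ operations, with a constant depending on $d$ and $D$.*

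*Proof.* We follow the scheme of Guth [10], with an additional count for the sets of the second kind, which are full-dimensional. The computation follows [1].

Let $h=d\log D$. For $l=1,\dots,h$, let $\mathbb S_l$ be the unit sphere in the span of $2^{l-1}+1$ monomials of lowest degree. For $\pi=(\pi_1,\dots,\pi_h)\in\mathbb S=\prod_l\mathbb S_l$ and $\sigma\in\mathbb Z_2^h$, put

$$
\Omega(\pi,\sigma)=\{\xi\in\mathbb R^d:(-1)^{\sigma_l}\pi_l(\xi)>0\text{ for all }l\}.
$$

The product $\prod_l\pi_l$ has degree at most a constant times $D$. By the Milnor–Thom bound and [16, Theorem A.2], there is an integer $c'=c'(d)$ with two properties:

- the set $\{\prod_l\pi_l\ne0\}$ has at most $K=c'D^d$ connected components;
- the zero set of a nonzero polynomial of degree at most 2 meets at most $c'D^{d-1}$ of them.

Take $r=K2^K$.

*Counting incidences.* Fix $\pi$ and one group. Call the collection of components met by a member's set its *pattern*. Suppose that two members have the same nonempty pattern. Their difference takes both signs on every component in the pattern, so it vanishes somewhere in each. Such a pattern therefore has at most $c'D^{d-1}$ components.

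At most $2^K$ members have a pattern shared with no other member, and each of these meets at most $K$ components. So the group has at most

$$
rc'D^{d-1}+K2^K\le2rc'D^{d-1}
$$

incidences with components.

Each $\Omega(\pi,\sigma)$ is a union of components. Hence, if $X_1,\dots,X_N$ are the sets of either kind, then for every $\pi$ at most $2c'D^{d-1}N$ pairs $(i,\sigma)$ satisfy $X_i\cap\Omega(\pi,\sigma)\ne\emptyset$.

*Balancing.* Let $\nu$ be the largest degree of the monomials used, and set

$$
\rho_i(\pi,\sigma)=\sup_{\xi\in X_i}\ \min_l\ \frac{\max\{0,(-1)^{\sigma_l}\pi_l(\xi)\}}{(1+\|\xi\|)^{\nu}},
$$

with $\rho_i=0$ if $X_i$ is empty. This function is Lipschitz in $\pi$, and it is positive exactly when $X_i$ meets $\Omega(\pi,\sigma)$. For $L>0$ and $u\in\mathbb Z_2^h\setminus\{0\}$, put

$$
F_\sigma(\pi)=\sum_i\min\{1,L\rho_i(\pi,\sigma)\},\qquad \phi_u=\sum_\sigma(-1)^{u\cdot\sigma}F_\sigma .
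$$

Replacing $\pi_l$ by $-\pi_l$ multiplies $\phi_u$ by $(-1)^{u_l}$. By [10, Theorem 1.2], continuous functions $\phi_u$ on $\mathbb S$ with this property have a common zero $\pi^L$.

At $\pi^L$, all $2^h=D^d$ numbers $F_\sigma$ are equal, so each is at most $2c'N/D$. Let $L\to\infty$ along a sequence for which $\pi^L$ converges to some $\pi$. If $X_i$ meets $\Omega(\pi,\sigma)$, then the $i$-th term of $F_\sigma(\pi^L)$ is eventually 1. Thus every $\Omega(\pi,\sigma)$ meets at most $2c'N/D$ of the sets.

*Computation.* We treat $\mathcal M$. The family $\mathcal C$ is handled in the same way, with single members in place of groups.

A group is described by a bounded number of coefficients. For each $\pi$, $\sigma$ and $a\in[r]$, consider the range consisting of the groups whose $a$-th set meets $\Omega(\pi,\sigma)$. By quantifier elimination, these ranges form a semialgebraic family of bounded description. Their traces on a finite collection of groups are therefore polynomial in number, and can be listed in polynomial time by enumerating sign vectors.

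For such a range space, the algorithm of [4] computes a $(1/D)$-approximation of bounded size deterministically in linear time. This is a sample of groups on which the frequency of every range is within $1/D$ of its true frequency.

The two preceding steps show that a balanced $\pi$ exists for the sample. Being balanced is a first-order condition of bounded size, so a real algebraic $\pi$ satisfying it is found in $O(1)$ operations [3]. Averaging over $a$ shows that each $\Omega(\pi,\sigma)$ meets at most $(2c'+1)|\mathcal M|/D$ sets of the whole family.

Finally, multiply together the polynomials found for $\mathcal C$ and for $\mathcal M$. The cells are the components of the set where this product is nonzero. Their number is at most a constant, depending on $d$, times $D^d$. Each lies in a single set $\Omega(\pi,\sigma)$ for each of the two tuples $\pi$. Describing the cells, and testing one set against one cell, are real algebraic computations of bounded size [3]. □

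### 3.4 The enumeration algorithm

**Theorem 3.1.** *Fix $k\ge1$ and $\varepsilon>0$. For a generic selection system, a list of selections containing all exposed ones can be produced deterministically in*

$$
O\big(\Lambda(p,\theta)^{c_2k}\,m^{k+1+\varepsilon}\big)
$$

*operations. Each selection is reported with its weight, its cost polynomial, and a record from which it can be written out in $O(mp)$ steps.*

*Proof.* Assume $\varepsilon\le1$, and put $e=d+\varepsilon/2$. With $c$ as in Lemma 3.3, fix a power of two $D>c+2$ such that

$$
cD^d\Big(\frac{c+2}{D}\Big)^{e}\le\frac12 .\tag{5}
$$

Let $r$ be given by that lemma, and put $\kappa=(2\theta+1)t_0$. We build one search tree for each $t\le t_0$.

*Nodes.* At a node, each block has a nonempty set of *active* options. A block with exactly one active option is *settled*. The node also has a set $\mathcal M$ of *live* moves, each starting at the active option of a settled block.

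Let $\mathcal C$ be the set of pairs of active options that belong to a common block. The *size* of the node is

$$
\Psi=pD|\mathcal C|+|\mathcal M|.
$$

At the root, all options are active and no move is live.

*Branching.* Suppose that $\Psi>\kappa rD$. Sort the live moves into at most $\kappa$ classes, according to their shift and their block index modulo $t$. Cut each class into groups of size $r$, leaving fewer than $r$ moves over.

Apply Lemma 3.3 to the differences of priced costs of the pairs in $\mathcal C$, which are nonzero by genericity, and to the costs of the grouped moves. For each cell, form a child in three steps.

1. Deactivate every option whose priced cost exceeds that of some other active option of its block throughout the cell.
2. Remove every grouped move that is nowhere in the cell the strict minimum of its group.
3. For each block that has just become settled, make all moves from its active option live.

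Step 1 leaves at least one active option in each block. As the cell is connected, a pair survives only if its difference vanishes somewhere in the cell. At most $|\mathcal C|$ blocks become settled. The child therefore has

$$
|\mathcal C'|\le\frac{c|\mathcal C|}{D},\qquad |\mathcal M'|\le\frac{c|\mathcal M|}{D}+\kappa r+p|\mathcal C|,
$$

and hence

$$
\Psi'\le\frac{(c+1)\Psi}{D}+\kappa r\le\frac{(c+2)\Psi}{D}.\tag{6}
$$

*Leaves.* If $\Psi\le\kappa rD$, then at most $\kappa rD$ blocks are unsettled or have a live move. Apply Lemma 3.1 to these blocks, with their full lists of options. Complete each resulting selection by the active options of the other blocks, and output it.

*Correctness.* Let $y$ be exposed, and take $z$, $t$ and $W$ from Lemma 3.2. In the tree for $t$, call a node *good* if every $z_j$ is active, and the move $z_j\to y_j$ is live for every settled block $j$ with $y_j\ne z_j$. The root is good.

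At a good internal node, some cell meets $W$, because the union of the cells is dense. Consider the corresponding child. By Lemma 3.2(i), Step 1 keeps every $z_j$. All live moves start at options of $z$, so by Lemma 3.2(ii), Step 2 keeps every live move $z_j\to y_j$. Step 3 adds these moves for the newly settled blocks. So the child is good.

There is thus a good leaf. At this leaf, every block not passed to Lemma 3.1 has $y_j=z_j$. The restriction of $y$ to the remaining blocks is exposed, so $y$ is output.

*Cost.* A node stores its unsettled blocks with their active options, its live moves, the choices newly settled there, and a pointer to its parent. It also stores the total weight and cost of all settled choices. An internal node is then processed in $O(\Psi)$ operations, and the outputs have the stated form.

By (5) and (6), the sum of $\Psi^e$ over the children of a node is at most half its value at that node. The root has size at most $Dp^3m$. Hence both the number of nodes and the work at internal nodes are $O((p^3m)^e)$.

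Each leaf costs $O(\Lambda(p,\kappa rD\theta)^{c_3k})$. We have

$$
\log(2\kappa rD\theta)\le4\log(2\theta)+\log\log(2m)+O(1),
$$

so the square of the left side is at most $48\log^2(2\theta)+3(\log\log2m)^2+O(1)$. A leaf therefore costs $O(\Lambda(p,\theta)^{48c_3k}m^{\varepsilon/4})$. Summing over the $t_0=O(\theta^2\log 2m)$ trees gives the theorem. □

**Remark 3.1.** The exponent $k+1$ in Theorem 3.1 cannot be lowered. Give block $j$ one option of weight 0 and cost 0, and one of weight 1 and affine cost $\ell_j(\beta)$. If the hyperplanes $\mu=\ell_j(\beta)$ are in general position, their $\Theta(m^{k+1})$ cells give distinct exposed selections.

## 4 Illustrative example

**Example 4.1.** Take $n=5$, $s=4$ and

$$
Q=\begin{pmatrix}4&3&-1&-1&-1\\3&4&-1&-1&-1\\-1&-1&4&3&-1\\-1&-1&3&4&-1\\-1&-1&-1&-1&11\end{pmatrix},\qquad q=(-3,\,3,\,-2,\,2,\,-7)^\top .
$$

The eigenvalues of $Q$ are $1,1,9$ and $8\pm\sqrt{13}$. The largest is simple, so the parameter of [9] equals $n-1$. However, $Q+\mathbf 1\mathbf 1^\top$ has the blocks $\{1,2\}$, $\{3,4\}$ and $\{5\}$. Thus $Q$ has $(1,2)$-degree freedom.

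With $H=\mathbf 1$ and $G=1$, and omitting the charges, the nonempty options have the following costs.

| Block | Weight 1 | Weight 2 |
|---|---|---|
| $\{1,2\}$ | $-(3\pm\beta)^2/10$ | $-9-\beta^2/9$ |
| $\{3,4\}$ | $-(2\pm\beta)^2/10$ | $-4-\beta^2/9$ |
| $\{5\}$ | $-(7+\beta)^2/24$ | none |

By (3), the supports omitting the index $1,2,3,4,5$ have the values $-6.94$, $-8.36$, $-11.48$, $-12.42$ and $-13$, respectively, to two decimals. The optimum is $x^*=(3,-3,2,-2,0)^\top$, with $\beta^*=0$.

At $\beta=0$, as $\mu$ increases, the sets $\{1,2\}$, $\{5\}$ and $\{3,4\}$ enter the priced selection at $\mu=-9/2$, $-49/24$ and $-2$. Its weight takes the values $0,2,3,5$, so no price produces weight 4. In Lemma 3.2 we have $z=(\{1,2\},\emptyset,\{5\})$, and the optimal support is reached by two moves with shifts $+2$ and $-1$. This is why the algorithm keeps live moves as well as priced options.

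## 5 Conclusions

The polynomial case of Gao and Li extends from a multiple of the identity to an arbitrary block diagonal matrix with blocks of logarithmic size, minus a positive semidefinite matrix of fixed rank $k$. The blocks need not be known. For every fixed block size, the exponent of $n$ is $k+1+\varepsilon$. Under ETH, the factor $2^{O(k\theta)}$ is optimal up to the constant in its exponent.

For a given nested decomposition of bounded rank, Theorem 2.2 is polynomial up to block size $2^{O(\sqrt{\log n})}$ and takes $n^{O(\log n)}$ operations in general. We do not know whether that whole class is polynomial.
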